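# Minimax Regret of Leader-Follower Games with Policy Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader commits to a mixed action and recommends a policy to a boundedly rational follower whose rewards she never sees. For matrix games with $n$ leader actions, $K$ follower actions and $d=nK$, Anonymous (2026) bounded her regret and her cumulative violation of incentive compatibility (IC) by $\widetilde O(d^2\sqrt T)$. We reduce both bounds, and the bound on absolute regret, to $\widetilde O(\sqrt{dT})$. This is below the rate $d\sqrt T$ that is optimal for general linear rewards. We also determine the rate for every shape of game. For fixed behavioral parameters, quantal-response recommendations and large $T$, the minimax value of the larger of regret and IC violation is
$$\Big(\sqrt K+\big(n^2K\min\{n,K\}\big)^{1/4}\Big)\sqrt T$$
up to one logarithmic factor. The algorithm needs only upper bounds on the follower's behavioral parameters.

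## 1 Introduction

In a leader-follower game with policy recommendation, the leader announces a commitment $\pi$ and a recommended policy $y$. The follower moves from $y$ toward his quantal response to $\pi$. The leader wants to earn the equilibrium value, and she wants her recommendations to agree with what the follower actually plays. Anonymous (2026) introduced this problem. Their main theorem bounds the regret for both goals by $\widetilde O(d^2\sqrt T)$, where $d=nK$ is the number of action pairs.

This paper finds the optimal dependence on the size of the game. Put
$$s=\min\{n,K\},\qquad \Phi=\sqrt K+(n^2Ks)^{1/4}\le 2\sqrt d .$$
The optimal rate is $\Phi\sqrt T$, and it has three regimes.

| Shape | $K\le n$ | $n\le K\le n^3$ | $K\ge n^3$ |
|---|---|---|---|
| Rate | $\sqrt{nKT}$ | $n^{3/4}K^{1/4}\sqrt T$ | $\sqrt{KT}$ |

**Challenges** (1) *Confidence sets*: The usual optimistic analysis pays $\sqrt d$ for the radius of a confidence set and another $\sqrt d$ for exploration. (2) *Nonlinearity*: The value of a commitment is neither linear nor concave, and the optimum may be mixed. (3) *Competing goals*: Exploring new commitments makes the follower harder to predict, and so costs IC violation. A tight lower bound must quantify this cost for every adaptive algorithm.

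**Contributions** (1) *Upper bound*: One algorithm has regret, absolute regret and IC violation $\widetilde O(\Phi\sqrt T+d^{2/3}T^{1/3})$. This gives $\widetilde O(\sqrt{dT})$ at every horizon (Theorem 6.1). (2) *Lower bound*: The term $\Phi\sqrt T$ is necessary even when the leader knows her own rewards (Theorem 6.2). (3) *Recommendation sensitivity*: The leading term of absolute regret is linear in the sensitivity $\tau$, and this is necessary (Proposition 6.4). The earlier bound was exponential in $\tau$. (4) *Unknown parameters*: Inexact behavioral parameters cause no term linear in $T$.

## 2 Related Work

The model and the three regret measures are those of Anonymous (2026), who build on Chen et al. (2023). Their proof gives somewhat more than their theorem states: displays (37) and (38) there have leading terms $\widetilde O(d^{3/2}\sqrt T)$ for regret and $\widetilde O(d\sqrt T)$ for IC violation.

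The closest later work is Zhang (2026), on linear Markov games without recommendations. For one-step games it gives the leading regret $\widetilde O(d\sqrt T)$ with no knowledge of the rationality parameter, and a matching lower bound over feature maps of dimension $d$. Our result shows that tabular games are easier than this by a factor of order at least $\sqrt d$. We use Zhang's observation that some optimal commitment has at most $K$ actions in its support. Wu et al. (2022) study the recovery of follower rewards from quantal responses.

Multinomial logistic bandits have similar feedback, with a fixed and known reward for each outcome. For $n$-dimensional actions and rewards in $[0,1]$, the leading term of Boudart et al. (2025) is $\widetilde O(n\sqrt{KT})$ in the worst case. Ours is smaller by a factor of order at least $\sqrt n$. Trade-offs between regret and final estimation error appear in Erraqabi et al. (2017) and Simchi-Levi and Wang (2023). There exploration helps the second objective, whereas here it hurts it.

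Several tools are borrowed:

- phased elimination and the multi-task bandit lower bound (Lattimore and Szepesvári, 2020, Chapters 22 and 24);
- volumetric spanners (Hazan et al., 2013), constructed by the exchange argument of Bhaskara et al. (2023);
- the exponential clocks that Huber (2013) used to estimate a Bernoulli mean;
- Le Cam's one-step correction (van der Vaart, 1998, Section 5.7).

## 3 Preliminaries and Problem Formulation

### 3.1 Leader-follower games

The action sets are $\mathcal A=[n]$ and $\mathcal B=[K]$, with $K\ge2$. The rewards $u,r:\mathcal A\times\mathcal B\to[0,1]$ of the leader and the follower are arbitrary. This is the tabular setting in which Anonymous (2026) prove their theorem. Write $u^\pi(b)=\sum_a\pi(a)u(a,b)$, and define $r^\pi$ likewise.

In round $t$ the leader chooses $\pi_t\in\Delta(\mathcal A)$ and a fully supported $y_t\in\Delta(\mathcal B)$. Actions $a_t\sim\pi_t$ and $b_t\sim\nu^{\pi_t,y_t}$ are drawn independently. She observes both actions and a reward in $[0,1]$. The law of this reward depends only on $(a_t,b_t)$ and has mean $u(a_t,b_t)$. Noiseless rewards are a special case.

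### 3.2 Response models

The follower has rationality $\eta>0$ and recommendation sensitivity $\tau\ge0$. His response $\nu^{\pi,y}$ maximizes $\langle r^\pi,\nu\rangle+\eta^{-1}\mathcal H(\nu)-\tau\,\mathrm{KL}(\nu\|y)$, where $\mathcal H$ is entropy.

Let $\mathrm{sm}$ denote the softmax map and $P$ the orthogonal projection of $\mathbb R^K$ onto $\mathbf 1^\perp$. Set $\gamma=1+\tau\eta$ and $z^\pi=\eta Pr^\pi$. The quantal response and the response to $y=\mathrm{sm}(x)$ are
$$\mu^\pi=\mathrm{sm}(z^\pi),\qquad \nu^{\pi,y}=\mathrm{sm}\big(x+(z^\pi-x)/\gamma\big).\tag{1}$$

The leader knows $T$ and two bounds $\kappa\ge\eta$ and $\Gamma\ge\gamma$. Let
$$Z=\{x\in\mathbf 1^\perp:\max_b x(b)-\min_b x(b)\le\kappa\},\qquad \mathcal Y_\kappa=\mathrm{sm}(Z).$$
The set $Z$ is convex and contains every $z^\pi$. Members of $\mathcal Y_\kappa$ have all entries in $[e^{-\kappa}/K,e^\kappa/K]$. For $\kappa=\eta$, the set $\mathcal Y_\kappa$ is the class of all quantal responses, from which the algorithm of Anonymous (2026) takes its recommendations.

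Unmarked norms are Euclidean. We use a fixed sign vector $\sigma$, with $\sigma(b)=(-1)^b$ for $b\le2\lfloor K/2\rfloor$ and $\sigma(b)=0$ otherwise. It satisfies $\sigma\perp\mathbf1$ and $2K/3\le\|\sigma\|^2\le K$.

## 4 Incentive Compatibility, Optimization and Equilibrium

### 4.1 Regret measures

The value of a commitment is $f(\pi)=\langle u^\pi,\mu^\pi\rangle$, and the quantal Stackelberg value is $J^*=\max_\pi f(\pi)$. Define
$$\mathrm{SubOpt}(\pi,y)=J^*-\langle u^\pi,\nu^{\pi,y}\rangle,\qquad \mathrm{ICV}(\pi,y)=\mathrm{TV}(y,\nu^{\pi,y}),\qquad \mathrm{gap}(\pi)=J^*-f(\pi).$$
Summing $\mathrm{SubOpt}$, $|\mathrm{SubOpt}|$ and $\mathrm{ICV}$ over $T$ rounds gives $\mathrm{Reg}$, $\mathrm{Reg}^{\rm abs}$ and $\mathrm{Reg}^{\rm ICV}$. We also use the commitment regret $\mathrm{Reg}^{\rm com}=\sum_t\mathrm{gap}(\pi_t)$.

### 4.2 IC violation as an error in logits

Let $\|x\|_\circ=\min_{c\in\mathbb R}\|x-c\mathbf1\|_1/K$. Note that $\|x\|_\circ\le\|x\|/\sqrt K$.

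**Proposition 4.1.** *For every $\pi$, every $x\in Z$ and $y=\mathrm{sm}(x)$,*
$$\frac{e^{-\kappa}}{2\gamma}\|z^\pi-x\|_\circ\le \mathrm{ICV}(\pi,y)\le\frac{e^\kappa}{\gamma}\|z^\pi-x\|_\circ,\tag{2}$$
$$|\mathrm{SubOpt}(\pi,y)-\mathrm{gap}(\pi)|\le 2e^{2\kappa}\tau\eta\;\mathrm{ICV}(\pi,y).\tag{3}$$

Inequality (3) replaces Proposition C.6 of Anonymous (2026), whose constant is at least $3^{\tau\eta}Ke^\eta$.

Some restriction on recommendations is needed for $\mathrm{Reg}$ and $\mathrm{Reg}^{\rm ICV}$ to measure learning. If $\tau>0$ and $y$ tends to a point mass, then $\nu^{\pi,y}$ tends to the same point mass, uniformly in $r$. An unrestricted leader who knows $u$ could therefore force her favorite action pair and keep both quantities below $1$.

### 4.3 Sparse commitments

Let $\Pi_1$ consist of the commitments with at most $s$ nonzero entries, all multiples of $1/T$.

**Proposition 4.2.** *We have $|\Pi_1|\le(dT)^s$, and some $\pi\in\Pi_1$ has $\mathrm{gap}(\pi)\le(1+\kappa e^\kappa)s/T$.*

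Both propositions are proved in Appendix A.

## 5 Methodology

The algorithm estimates the value of each commitment in $\Pi_1$ directly. A union bound over $\Pi_1$ costs $\sqrt s$ up to logarithms, where a confidence set for $r$ would cost $\sqrt d$. Fix a failure probability $p\in(0,1)$ and put $L=\lceil10\log(dT/p)\rceil$.

### 5.1 Reward function estimation

**Probes** The routine $\mathrm{Probe}(\pi,x,m)$ plays $(\pi,\mathrm{sm}(x))$ until every follower action has appeared $m$ times. In each round it advances a private clock by an independent $\mathrm{Exp}(1)$ variable. Let $S(b)$ be the clock reading at the $m$-th appearance of $b$. Let $\hat v(b)$ be the average reward over the first $m$ appearances of $b$. The probe returns $\hat v$ and $\hat w=-P\log S$.

The clocks make the errors in $\log S(b)$ independent and identically distributed over $b$. The projection $P$ then removes their common bias exactly.

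**Calibration** Let $m_0=\lceil\max\{16L,\,1600\,\Gamma^2L^2n/\kappa^2\}\rceil$. At any one commitment, run probes of size $m_0$ with $x=0$ and with $x=\kappa\sigma/2$. Call their logit outputs $\hat w$ and $\hat w'$. Define $1/\hat\gamma$ by clipping
$$1-\frac{2\langle\sigma,\hat w'-\hat w\rangle}{\kappa\|\sigma\|^2}\tag{4}$$
to the interval $[1/\Gamma,1]$.

### 5.2 Elimination with corrected values

A *spanner* of a finite set $\Pi\subset\Delta(\mathcal A)$ is a list $\pi^1,\dots,\pi^N\in\Pi$, repetitions allowed, such that each $\pi\in\Pi$ equals $\sum_i\lambda_i^\pi\pi^i$ with $\|\lambda^\pi\|\le1$. We use $N=1$ if $\Pi$ is a singleton, and $N=2n$ otherwise (Lemma B.1).

Let $F(v,z)=\langle v,\mathrm{sm}(z)\rangle$ and $\mathcal D=[0,1]^K\times Z$. The vector $q^\pi=(u^\pi,z^\pi)\in\mathcal D$ is linear in $\pi$, and $f(\pi)=F(q^\pi)$. Set
$$m_\ell=2^{\ell+3}L,\qquad M=\max\Big\{\frac Td\sqrt{\frac sK},\Big(\frac Td\Big)^{2/3}\Big\},\qquad \Delta_\ell=C_*\Big(\hat\gamma L\sqrt{\frac{s}{Km_\ell}}+\frac{\hat\gamma^2L^2}{m_\ell}\Big)$$
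for $\ell\ge1$. The constant $C_*$ depends only on $\kappa$ and is fixed in Lemma B.4.

---

**Algorithm 1** Probe, eliminate and commit

Calibrate $\hat\gamma$, and set $x_1^\pi=0$ for all $\pi\in\Pi_1$. For $\ell=1,2,\dots$, until $T$ rounds have been played:

1. Choose a spanner $\pi^1,\dots,\pi^N$ of $\Pi_\ell$, and write $x^i=x_\ell^{\pi^i}$.
2. For each $i$, obtain $(\hat v_i,\hat w_i)$ from $\mathrm{Probe}(\pi^i,x^i,m_\ell)$. Set $\hat z_i=x^i+\hat\gamma(\hat w_i-x^i)$.
3. For each $\pi\in\Pi_\ell$, set $\hat q^\pi=\sum_i\lambda_i^\pi(\hat v_i,\hat z_i)$, and let $\bar q^\pi$ be its Euclidean projection onto $\mathcal D$. Let $x_{\ell+1}^\pi$ be the $Z$-component of $\bar q^\pi$, and put
$$\hat f_\ell(\pi)=F(\bar q^\pi)+\langle\nabla F(\bar q^\pi),\hat q^\pi-\bar q^\pi\rangle.$$
4. If $m_\ell<M$, let $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat f_\ell(\pi)\ge\max\hat f_\ell-2\Delta_\ell\}$. Otherwise let $\Pi_{\ell+1}$ consist of one maximizer of $\hat f_\ell$.

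---

Once $m_\ell\ge M$, the commitment is fixed and only the recommendation is refined. When $K\gg n$, this early stop balances regret against IC violation.

## 6 Main Results

### 6.1 Regret analysis for Algorithm 1

**Theorem 6.1** (Upper bound). *There is a constant $C$, depending only on $\kappa$, with the following property. For every game and every $T$, Algorithm 1 recommends only policies in $\mathcal Y_\kappa$, and with probability at least $1-p$,*
$$\mathrm{Reg}^{\rm ICV}\le C\big(L\,\Phi\sqrt T+\Gamma^2L^3d^{2/3}T^{1/3}\big),$$
$$\max\{\mathrm{Reg},\mathrm{Reg}^{\rm abs},\mathrm{Reg}^{\rm com}\}\le C\big(\gamma L\,\Phi\sqrt T+\Gamma^2L^3d^{2/3}T^{1/3}\big).$$
*In particular, for fixed $\kappa$ and $\Gamma$, all four regrets are $\widetilde O(\sqrt{dT})$.*

The proof is in Appendix B. For the last claim, use $d^{2/3}T^{1/3}\le\sqrt{dT}$ when $T\ge d$, and the trivial bound $T$ otherwise.

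### 6.2 Lower bounds

**Theorem 6.2** (Lower bound). *Fix $\eta>0$, $\tau\ge0$ and $\kappa\ge\eta$. There is $c=c(\eta,\tau,\kappa)>0$ such that the following holds for all $n\ge1$, $K\ge2$ and $T\ge T_0(n,K,\eta,\tau,\kappa)$. For every algorithm with recommendations in $\mathcal Y_\kappa$, some game has*
$$\max\{\mathbb E\,\mathrm{Reg},\ \mathbb E\,\mathrm{Reg}^{\rm ICV}\}\ge c\,\Phi\sqrt T.$$
*This holds even if the algorithm is given $u$, $\eta$ and $\tau$.*

Taking $p=1/T$ and $\Gamma=\gamma$ in Theorem 6.1 gives the minimax rate.

**Corollary 6.3.** *Fix $\eta,\tau,\kappa$. For all $n,K$ and all sufficiently large $T$,*
$$c\,\Phi\sqrt T\le\inf\ \sup_{u,r}\ \max\{\mathbb E\,\mathrm{Reg},\mathbb E\,\mathrm{Reg}^{\rm ICV}\}\le C\,\Phi\sqrt T\log T.$$
*The infimum is over algorithms with recommendations in $\mathcal Y_\kappa$, and $c,C$ depend only on $\eta,\tau,\kappa$. The same holds with $\mathrm{Reg}^{\rm abs}$ in place of $\mathrm{Reg}$.*

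For absolute regret, the order $\gamma\sqrt{dT}$ is necessary even without a restriction on recommendations.

**Proposition 6.4.** *Let $K=2$, $n\ge2$ and $T\ge\gamma^2n\max\{1,\eta^{-2}\}$. For every algorithm, some game has $\mathbb E\,\mathrm{Reg}^{\rm abs}\ge\gamma\sqrt{dT}/75$.*

Theorem 6.2 and Proposition 6.4 are proved in Appendix C.

### 6.3 Robustness to parameter misspecification

Suppose the leader has estimates $\hat\eta,\hat\tau$ and a bound $\zeta$ on their errors. Theorem 6.4 of Anonymous (2026) gives regret $\widetilde O(d^2\sqrt T+\zeta T)$. Theorem 6.1 applies with $\kappa=\hat\eta+\zeta$ and $\Gamma=1+(\hat\tau+\zeta)\kappa$. It gives $\widetilde O(\sqrt{dT})$, with no linear term.

## 7 Conclusion

For fixed behavioral parameters and long horizons, the joint cost of learning a commitment and an incentive-compatible recommendation is $\Phi\sqrt T$, up to a logarithm.

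The result has three limits. It concerns tabular games, since the lower bound of Zhang (2026) excludes the rate $\sqrt{dT}$ for general $d$-dimensional features. Our leading constant is exponential in $\kappa$, as is the earlier constant for absolute regret, whereas Zhang's $d\sqrt T$ term has no such factor. Finally, Algorithm 1 enumerates $\Pi_1$, so its running time is exponential in $\min\{n,K\}$.

## References

- Anonymous (2026). Learning to incentivize on the fly: Leader-follower games with policy recommendation. Manuscript.
- A. Bhaskara, S. Mahabadi, A. Vakilian (2023). Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- P. Boudart, P. Gaillard, A. Rudi (2025). Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306.
- S. Chen, M. Wang, Z. Yang (2023). Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.
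- A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, Y.-E. Liu (2017). Trading off rewards and errors in multi-armed bandits. AISTATS.
- E. Hazan, Z. Karnin, R. Meka (2013). Volumetric spanners: An efficient exploration basis for learning. arXiv:1312.6214.
- M. Huber (2013). An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin. arXiv:1309.5413.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- D. Simchi-Levi, C. Wang (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. AISTATS.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- J. Wu, W. Shen, F. Fang, H. Xu (2022). Inverse game theory for Stackelberg games: The blessing of bounded rationality. NeurIPS.
- W. Zhang (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.

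## A Proofs for Section 4

### A.1 Proof of Proposition 4.1

We first show that for $x,x'\in Z$,
$$\tfrac12e^{-\kappa}\|x-x'\|_\circ\le\mathrm{TV}(\mathrm{sm}(x),\mathrm{sm}(x'))\le e^\kappa\|x-x'\|_\circ.\tag{5}$$
Let $w=x'-x-c\mathbf1$ for any $c$. Along the segment from $x$ to $x'$, the softmax vector $\rho$ has derivative $\rho\odot(w-\langle\rho,w\rangle\mathbf1)$. Its $\ell_1$ norm is at most $2\langle\rho,|w|\rangle\le2e^\kappa\|w\|_1/K$. This gives the upper bound.

For the lower bound, let $\rho=\mathrm{sm}(x)$ and $\rho'=\mathrm{sm}(x')$. By the mean value theorem,
$$|\rho(b)-\rho'(b)|\ge (e^{-\kappa}/K)\,|\log\rho(b)-\log\rho'(b)|.$$
Sum over $b$, and note that $\log\rho-\log\rho'$ differs from $x-x'$ by a constant vector.

Now (2) follows from (1) and (5). Since $u^\pi\in[0,1]^K$, the left side of (3) is at most $\mathrm{TV}(\mu^\pi,\nu^{\pi,y})\le e^\kappa(1-1/\gamma)\|z^\pi-x\|_\circ$. The lower bound in (2) finishes the proof. ∎

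### A.2 Proof of Proposition 4.2

We have $|\Pi_1|\le(n(T+1))^s\le(dT)^s$. Let $\pi^*$ maximize $f$. The polytope $\{\pi\in\Delta(\mathcal A):z^\pi=z^{\pi^*}\}$ is defined by nonnegativity and at most $K$ independent equations. The function $f$ is linear on it. Hence some vertex is optimal, and this vertex has at most $s$ nonzero entries.

Round those entries up or down to multiples of $1/T$, preserving their sum. This moves the vertex by at most $s/T$ in $\ell_1$. By (5), $f$ is $(1+\kappa e^\kappa)$-Lipschitz in $\ell_1$. ∎

## B Regret Analysis of Algorithm 1

In this appendix, $C$ denotes constants that depend only on $\kappa$. For the analysis, let the algorithm continue past round $T$ until it completes $T$ phases.

### B.1 Auxiliary lemmas

**Lemma B.1** (Spanners; cf. Bhaskara et al., 2023). *Every finite nonempty $\Pi\subset\Delta(\mathcal A)$ has a spanner of length $2n$.*

*Proof.* Work in the span of $\Pi$. Choose $\pi^1,\dots,\pi^{2n}\in\Pi$ to maximize the determinant of $V=\sum_i\pi^i(\pi^i)^\top$. The numbers $\|\pi^i\|_{V^{-1}}^2$ sum to at most $n$, so one of them is at most $1/2$. Replacing that $\pi^i$ by $\pi\in\Pi$ multiplies the determinant by
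$$(1-\|\pi^i\|_{V^{-1}}^2)(1+\|\pi\|_{V^{-1}}^2)+(\pi^\top V^{-1}\pi^i)^2\le1.$$
Thus $\|\pi\|_{V^{-1}}\le1$. Take $\lambda_i^\pi=\pi^\top V^{-1}\pi^i$, for which $\|\lambda^\pi\|=\|\pi\|_{V^{-1}}$. ∎

**Lemma B.2** (Law of a probe). *Let $x\in Z$ and $m\ge16L$. Given the past, $\mathrm{Probe}(\pi,x,m)$ returns*
$$\hat v=u^\pi+\epsilon,\qquad\hat w=x+(z^\pi-x)/\gamma+P\xi,$$
*where the $2K$ coordinates of $(\epsilon,\xi)$ are independent. Each $\epsilon(b)$ is a centered average of $m$ independent $[0,1]$-valued variables. Each $\xi(b)$ has the law of $-\log(G/m)$ with $G\sim\mathrm{Gamma}(m,1)$. With probability at least $1-3Ke^{-L}$, the probe lasts at most $3e^\kappa Km$ rounds and $\|\xi\|_\infty\le4\sqrt{L/m}$.*

*Proof.* Let $\nu$ be the follower's response. The clock readings form a Poisson process of rate $1$, with independent marks consisting of the follower's action and the reward. Splitting by the action gives independent Poisson processes of rates $\nu(b)$. Their reward marks are independent of the times and have means $u^\pi(b)$. Hence the variables $\nu(b)S(b)$ are independent $\mathrm{Gamma}(m,1)$, and (1) gives the formulas.

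The Chernoff bound $\mathbb P(|G/m-1|>t)\le2e^{-mt^2/4}$ holds for $0\le t\le1$. With $t=2\sqrt{L/m}\le1/2$, it gives $|\xi(b)|\le2t$ except with probability $2e^{-L}$.

In $\lceil2e^\kappa Km\rceil$ rounds, the count of $b$ is binomial with mean at least $2m$. It is below $m$ with probability at most $e^{-m/4}\le e^{-L}$. Take a union bound over $b$. ∎

In phase $\ell$, let $(\epsilon_i,\xi_i)$ be the noise of the $i$-th probe, and put $e^\pi=\sum_i\lambda_i^\pi(\epsilon_i,\hat\gamma P\xi_i)$.

**Lemma B.3** (Good event). *With probability at least $1-p$, all probes obey the bounds of Lemma B.2, we have $|\hat\gamma/\gamma-1|\le1/(2\sqrt d)$, and for all $\ell\le T$ and $\pi\in\Pi_\ell$,*
$$\|e^\pi\|\le C\hat\gamma L\sqrt{K/m_\ell},\qquad|\langle\nabla F(q^\pi),e^\pi\rangle|\le8\hat\gamma L\sqrt{s/m_\ell}\;\|\nabla F(q^\pi)\|.\tag{6}$$

*Proof.* Clip every coordinate of each $\xi$ to $[-4\sqrt{L/m},4\sqrt{L/m}]$. This changes nothing on the events of Lemma B.2. The clipped coordinates are independent and have a common mean, which $P$ removes. We work with the clipped variables.

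The quantity (4) equals $1/\gamma-2\langle\sigma,\xi'-\xi\rangle/(\kappa\|\sigma\|^2)$. By Hoeffding's inequality, $|\langle\sigma,\xi'-\xi\rangle|\le8L\|\sigma\|/\sqrt{m_0}$ except with probability $2e^{-L}$. Since $1/\gamma\in[1/\Gamma,1]$, it follows that
$$|\hat\gamma/\gamma-1|\le\Gamma\,|1/\hat\gamma-1/\gamma|\le\frac{20\,\Gamma L}{\kappa\sqrt{Km_0}}\le\frac1{2\sqrt d}.$$

Condition on the history before phase $\ell$. This fixes $\hat\gamma$, the coefficients $\lambda^\pi$, and the arguments of all probes in the phase. These probes are then independent. By Hoeffding's lemma and $\|\lambda^\pi\|\le1$, the vector $e^\pi$ is centered and sub-Gaussian in every unit direction, with variance proxy $\varsigma^2=16\hat\gamma^2L/m_\ell$.

For a fixed $\pi$, the second inequality of (6) therefore fails with probability at most $2e^{-2sL}$. The unit sphere of $\mathbb R^{2K}$ has a $1/2$-net of size at most $5^{2K}$. So, except with probability $e^{-2sL}$,
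$$\|e^\pi\|\le2\varsigma\sqrt{4sL+4K\log5}.$$
Since $s\le K$, this is the first inequality of (6). As $|\Pi_\ell|\le e^{sL}$, each phase fails with probability at most $3e^{-L}$.

There are at most $2nT+2$ probes. The total failure probability is at most $\big(3K(2nT+2)+3T+2\big)e^{-L}\le17dTe^{-L}\le p$. ∎

**Lemma B.4** (Recommendations and values). *If $C_*$ is large enough, then on the good event, for all $\ell\le T$ and $\pi\in\Pi_\ell$,*
$$\mathrm{ICV}(\pi,\mathrm{sm}(x_\ell^\pi))\le CL/\sqrt{m_\ell},\qquad|\hat f_\ell(\pi)-f(\pi)|\le\Delta_\ell.$$

*Proof.* Let $R_\ell=\max_{\pi\in\Pi_\ell}\|z^\pi-x_\ell^\pi\|$. By Lemma B.2 and the linearity of $q^\pi$,
$$\hat q^\pi-q^\pi=e^\pi+(0,\beta^\pi),\qquad\beta^\pi=(\hat\gamma/\gamma-1)\sum_i\lambda_i^\pi(z^{\pi^i}-x^i).$$
Since $\|\lambda^\pi\|_1\le\sqrt{2n}$, we have $\|\beta^\pi\|\le R_\ell/\sqrt{2K}\le R_\ell/2$.

Let $R=C_1\hat\gamma L\sqrt K$, where $C_1$ is the larger of $\kappa$ and the constant in (6). Projection onto $\mathcal D$ does not increase the distance to $q^\pi$, so $R_{\ell+1}\le R/\sqrt{m_\ell}+R_\ell/2$. Also $R_1\le\kappa\sqrt K\le5R/\sqrt{m_1}$. Since $3.5\sqrt2<5$, induction gives
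$$R_\ell\le5R/\sqrt{m_\ell},\qquad\|\hat q^\pi-q^\pi\|\le3.5R/\sqrt{m_\ell}.\tag{7}$$
The first claim follows from (2), (7) and $\hat\gamma\le2\gamma$.

For the second claim, take $(v,z)\in\mathcal D$ and let $\rho=\mathrm{sm}(z)$. The gradient of $F$ is $(\rho,\rho\odot(v-\langle\rho,v\rangle\mathbf1))$, with squared norm at most $2e^\kappa/K$. The second derivative in the direction $(v',z')$ is
$$2\,\mathrm{Cov}_\rho(v',z')+\mathbb E_\rho\big[(v-\mathbb E_\rho v)(z'-\mathbb E_\rho z')^2\big].$$
Its absolute value is at most $\mathbb E_\rho v'^2+2\mathbb E_\rho z'^2$. So the Hessian has operator norm at most $2e^\kappa/K$ on the convex set $\mathcal D$.

Dropping the superscript $\pi$, we have the identity
$$\hat f_\ell-F(q)-\langle\nabla F(q),\hat q-q\rangle=\big[F(\bar q)+\langle\nabla F(\bar q),q-\bar q\rangle-F(q)\big]+\langle\nabla F(\bar q)-\nabla F(q),\hat q-q\rangle.$$
The right side has absolute value at most $3e^\kappa\|\hat q-q\|^2/K\le C\hat\gamma^2L^2/m_\ell$. By (6) and (7), the linear term on the left has absolute value at most
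$$\sqrt{2e^\kappa/K}\,\Big(8\hat\gamma L\sqrt{s/m_\ell}+R_\ell/\sqrt{2K}\Big)\le C\hat\gamma L\sqrt{s/(Km_\ell)}.$$
None of these constants depends on $C_*$, so we may take $C_*$ to be the larger one. ∎

### B.2 Proof of Theorem 6.1

If $T<d$, every regret is at most $T\le d^{2/3}T^{1/3}$. Assume $T\ge d$, and work on the good event.

Calibration lasts at most $C\Gamma^2L^2d$ rounds, and each of them adds at most $1$ to each regret. We now count the other rounds. Let $\ell_*$ be the first phase with $m_{\ell_*}\ge M$, and put $m_*=m_{\ell_*}$. Then $M\le m_*\le2M+16L$ and $\ell_*\le CL$.

**IC violation.** A phase $\ell\le\ell_*$ lasts at most $Cdm_\ell$ rounds. A later phase has a single probe and lasts at most $CKm_\ell$ rounds. If such a phase starts by round $T$, then $Km_{\ell-1}\le T$. By Lemma B.4 and geometric summation, the total IC violation is at most
$$CL\big(d\sqrt{m_*}+\sqrt{KT}\big).\tag{8}$$

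**Commitment regret.** By Lemma B.4, a maximizer of $f$ over $\Pi_1$ remains in $\Pi_\ell$ through phase $\ell_*$. With Proposition 4.2, this shows that for $\ell\le\ell_*$ every $\pi\in\Pi_{\ell+1}$ has $\mathrm{gap}(\pi)\le4\Delta_\ell+Cs/T$. Bounding the gap in phase $1$ by $1$, the total is at most
$$CdL+Cs+C\sum_{\ell=2}^{\ell_*}dm_\ell\Delta_{\ell-1}+4T\Delta_{\ell_*}\le C\gamma L\Big(d\sqrt{m_*}+T\sqrt{\frac s{KM}}\Big)+C\gamma^2L^2\Big(Ld+\frac TM\Big).\tag{9}$$

**Choice of $M$.** Since $\sqrt d\,(s/K)^{1/4}=(n^2Ks)^{1/4}$, the definition of $M$ gives
$$d\sqrt M\le\Phi\sqrt T+d^{2/3}T^{1/3},\qquad T\sqrt{\frac s{KM}}\le\Phi\sqrt T,\qquad\frac TM\le d^{2/3}T^{1/3}.$$
Also $d\le d^{2/3}T^{1/3}$. Substituting into (8) and (9), and adding the calibration cost, proves the bounds on $\mathrm{Reg}^{\rm ICV}$ and $\mathrm{Reg}^{\rm com}$.

By (3), the absolute regret outside calibration is at most (9) plus $C\gamma$ times (8). Finally, $\mathrm{Reg}\le\mathrm{Reg}^{\rm abs}$. ∎

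## C Proofs of the Lower Bounds

In Sections C.1–C.4, the positive constants $c,C$ depend only on $\eta,\tau,\kappa$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $n,K,\eta,\tau,\kappa$ fixed, and are uniform over algorithms. Rewards are noiseless and $u$ is known.

By (3), $\mathrm{Reg}^{\rm com}\le\mathrm{Reg}+C\,\mathrm{Reg}^{\rm ICV}$. To prove Theorem 6.2 it therefore suffices to show that
$$\mathcal R:=\sup_{u,r}\max\{\mathbb E\,\mathrm{Reg}^{\rm com},\mathbb E\,\mathrm{Reg}^{\rm ICV}\}\ge c\,\Phi\sqrt T.$$
We may assume $\mathcal R\le\Phi\sqrt T$.

We will use the bound $\mathrm{KL}(\mathrm{sm}(x)\|\mathrm{sm}(x'))\le\frac12\|x-x'\|_\infty^2$. It holds because the second derivative of the log-partition function is a variance.

### C.1 Games that force a mixed commitment

Let $1\le g\le\min\{n,K/2\}$. Split $\mathcal A$ into blocks $\mathcal A_1,\dots,\mathcal A_g$ whose sizes differ by at most one. Put $h(a,b)=\mathbb 1\{a\in\mathcal A_{\lceil b/2\rceil}\}-1/g$ for $b\le2g$, and $h(a,b)=0$ otherwise. For a matrix $W\in\mathbb R^{n\times K}$ whose largest absolute entry $\|W\|_\infty$ is at most $1/4$, define
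$$u(a,b)=\tfrac12+\tfrac14\big(\sigma(b)-h(a,b)\big),\qquad r(a,b)=\tfrac12+\tfrac14h(a,b)+W(a,b).$$
Both take values in $[0,1]$.

Let $X=W\sigma/K\in\mathbb R^n$ and $X_j^*=\max_{a\in\mathcal A_j}X_a$. Let $\bar\pi$ be $\pi$ rescaled to have mass $1/g$ on each block. On a block of zero mass, take $\bar\pi$ uniform. Define the imbalance and the shortfall of $\pi$ by
$$D(\pi)=\sum_j\big(\pi(\mathcal A_j)-1/g\big)^2,\qquad\psi(\pi)=\sum_j\sum_{a\in\mathcal A_j}\bar\pi(a)(X_j^*-X_a)\ge0.$$

**Lemma C.1.** $\ \mathrm{gap}(\pi)\ge cD(\pi)/K+\frac\eta4\psi(\pi)-CKg\|W\|_\infty^2$.

*Proof.* Let $\omega=\|W\|_\infty$. For $v,w\in[-1,1]^K$, put $\Psi(v,w)=\langle\mathrm{sm}(\eta v/4+\eta w),\sigma-v\rangle$. Then $f(\pi)=\frac12+\frac14\Psi(h^\pi,W^\top\pi)$, where $h^\pi=h^\top\pi$.

The vector $v=h^\pi$ is constant on each pair $\{2i-1,2i\}$, sums to zero, and has $\|v\|^2=2D(\pi)$. Hence
$$\Psi(v,0)=-\frac{\sum_b(e^{\eta v(b)/4}-1)v(b)}{\sum_be^{\eta v(b)/4}}\le-\frac{cD(\pi)}K.$$

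The second derivatives of $\Psi$ are sums of joint cumulants of bounded variables under a softmax distribution. As bilinear forms in the sup norm, they are therefore bounded by $C$. Since $\nabla_w\Psi(0,0)=\eta\sigma/K$,
$$\big|\Psi(v,W^\top\pi)-\Psi(v,0)-\eta\langle\pi,X\rangle\big|\le C\omega\big(\omega+\sqrt{D(\pi)}\big).$$

Apply this also to the commitment that puts mass $1/g$ on a maximizer of $X$ in each block. It has $v=0$, so $J^*\ge\frac12+\frac\eta{4g}\sum_jX_j^*-C\omega^2$. Moreover $|\langle\pi-\bar\pi,X\rangle|\le\omega\|\pi-\bar\pi\|_1\le\omega\sqrt{gD(\pi)}$. Therefore
$$\mathrm{gap}(\pi)\ge cD(\pi)/K+\tfrac\eta4\psi(\pi)-C\omega^2-C\omega\sqrt{gD(\pi)}.$$
Apply the arithmetic–geometric mean inequality to the last term. ∎

Every choice of $W$ below, fixed or random, has $\mathbb E\|W\|_\infty^2=O(1/T)$. Summing Lemma C.1 over the rounds gives
$$\sum_t\mathbb E D(\pi_t)=O(\sqrt T),\qquad\mathcal R\ge\frac\eta4\sum_t\mathbb E\psi(\pi_t)-O(1).\tag{10}$$

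### C.2 Few follower actions

**Lemma C.2.** *If $K\le n$, then $\mathcal R\ge c\sqrt{nKT}$ for large $T$.*

*Proof.* Take $g=\lfloor K/2\rfloor$, $k=\lfloor n/g\rfloor\ge2$ and $\delta=\frac g{4\eta}\sqrt{k/T}$. Choose $a_j\in\mathcal A_j$ uniformly and independently. Let rows $a_1,\dots,a_g$ of $W$ equal $\delta\sigma$, and let the other rows vanish. Then
$$\psi(\pi)\ge\frac{2\delta}{3g}\sum_j\big(1-g\bar\pi(a_j)\big).$$

Fix $j$ and the choices in the other blocks. Let $\mathbb P_a$ be the law of the interaction when $a_j=a$. Let $\mathbb P_0$ be the law when $W$ vanishes on block $j$. The response logits in these two games differ by at most $\eta\delta\pi_t(a)$. By the chain rule and (10),
$$\frac1{|\mathcal A_j|}\sum_{a\in\mathcal A_j}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\eta^2\delta^2}{2k}\sum_t\mathbb E_0\,\pi_t(\mathcal A_j)^2\le\frac{\eta^2\delta^2}{2k}\Big(\frac{2T}{g^2}+O(\sqrt T)\Big)\le\frac18.$$
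By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

The statistic $\frac gT\sum_t\bar\pi_t(a)$ lies in $[0,1]$. Its $\mathbb P_0$-mean, averaged over $a\in\mathcal A_j$, is $1/|\mathcal A_j|\le1/2$. So its averaged $\mathbb P_a$-mean is at most $3/4$. Hence $\sum_t\mathbb E\psi(\pi_t)\ge\delta T/6$, and (10) gives $\mathcal R\ge cg\sqrt{kT}\ge c\sqrt{nKT}$. ∎

### C.3 Posterior uncertainty forces IC violation

Now let $\delta=\delta_0/\sqrt T$, where $\delta_0>0$ does not depend on $T$. Draw $W$ with independent $N(0,\delta^2)$ entries, conditioned on $\|W\|_\infty\le1/4$. The set $\mathcal G=\{\|W\|_\infty\le1/8\}$ has probability $1-o(1/T)$.

Let $Q_t$ be the posterior of $W$ given the algorithm's random seed and the first $t-1$ rounds. This information determines $(\pi_t,y_t)$. Define
$$\alpha=\frac{\eta^2e^\kappa\delta^2}K,\qquad V_t=I+\alpha\sum_{i<t}\pi_i\pi_i^\top,\qquad\chi_t=\|\pi_t\|_{V_t^{-1}}\le1.$$

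**Lemma C.3** (Shifting the posterior). *Let $T$ be large and fix a history. For nonzero $v\in\mathbb R^n$ and $w\in\mathbb R^K$ and for $0<\varrho\le9$, there is a matrix $H$ with $v^\top Hw=\varrho\,\delta\|v\|_{V_t^{-1}}\|w\|$ such that every measurable $E\subset\mathcal G$ satisfies*
$$Q_t(E+H)\,Q_t(E-H)\ge e^{-\varrho^2}Q_t(E)^2.$$

*Proof.* Take $H=\varrho\,\delta V_t^{-1}vw^\top/(\|v\|_{V_t^{-1}}\|w\|)$. Then $\mathrm{tr}(H^\top V_tH)=\varrho^2\delta^2$. Since $V_t\succeq I$, we have $\|H\|_\infty\le9\delta\le1/8$ for large $T$.

On the cube $\|W\|_\infty\le1/4$, the posterior density $\varphi$ is proportional to $e^{-\|W\|_F^2/(2\delta^2)}\prod_{i<t}\nu^{\pi_i,y_i}(b_i)$. By (1), the second derivative of $-\log\varphi$ in the direction $H$ is
$$\frac{\|H\|_F^2}{\delta^2}+\frac{\eta^2}{\gamma^2}\sum_{i<t}\mathrm{Var}_{\nu^{\pi_i,y_i}}(H^\top\pi_i)\le\frac{\mathrm{tr}(H^\top V_tH)}{\delta^2}=\varrho^2.$$
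Here we used that all response probabilities are at most $e^\kappa/K$.

For $W\in\mathcal G$, the segment from $W-H$ to $W+H$ lies in the cube. So $\varphi(W+H)\varphi(W-H)\ge e^{-\varrho^2}\varphi(W)^2$. Take square roots, integrate over $E$, and apply the Cauchy–Schwarz inequality. ∎

**Lemma C.4.** *Under this prior, $\mathbb E\,\mathrm{Reg}^{\rm ICV}\ge c\,\delta\sum_t\mathbb E\chi_t-o(1)$.*

*Proof.* For $i\le\lfloor K/2\rfloor$, let $w_i=\mathbf e_{2i}-\mathbf e_{2i-1}$. Pairing coordinates in (2) gives
$$\mathrm{ICV}(\pi_t,y_t)\ge\frac cK\sum_i|\pi_t^\top Ww_i-\theta_{t,i}|,$$
where the numbers $\theta_{t,i}$ are determined by the history.

Let $E=\mathcal G\cap\{|\pi_t^\top Ww_i-\theta_{t,i}|<\delta\chi_t/2\}$. Apply Lemma C.3 with $v=\pi_t$, $w=w_i$ and $\varrho=1$. The sets $E$, $E+H$ and $E-H$ are disjoint, and $Q_t(E+H)+Q_t(E-H)\ge2e^{-1/2}Q_t(E)$. Hence $Q_t(E)\le1/2$.

Each absolute value in the sum thus has posterior mean at least $\frac12\delta\chi_t\big(\frac12-Q_t(\mathcal G^c)\big)$. Sum over $i$ and $t$, and use $\mathbb EQ_t(\mathcal G^c)=o(1/T)$. ∎

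### C.4 Proof of Theorem 6.2

**The term $\sqrt{KT}$.** First let $n=g=1$ and $\delta^2=K/T$. Then $\chi_t\ge(1+\eta^2e^\kappa)^{-1/2}$, and Lemma C.4 gives $\mathbb E\,\mathrm{Reg}^{\rm ICV}\ge c\sqrt{KT}$. For general $n$, use games with $n$ identical rows. Any algorithm for these games can be simulated in the one-row game, so $\mathcal R\ge c\sqrt{KT}$ for all $n$.

Together with Lemma C.2, this proves the theorem when $n=1$ or $K\le n$. It remains to show that $\mathcal R\ge cn^{3/4}K^{1/4}\sqrt T$ when $2\le n\le K$.

Take $g=\lfloor n/2\rfloor$, so that every block has two or three actions. Use the prior of Section C.3 with $\delta^2=d^{3/2}/T$. Let $\Lambda=\log\det V_{T+1}\ge0$, which measures how much the leader explores.

**Case 1: $\mathbb P(\Lambda>g/4)\ge1/2$.** We have $\chi_t^2\le\|\pi_t\|^2\le\sum_j\pi_t(\mathcal A_j)^2=1/g+D(\pi_t)$. If $\chi_t^2>2/g$, this gives $\chi_t^2\le2D(\pi_t)$. So in all cases $\chi_t^2\le\sqrt{2/g}\,\chi_t+2D(\pi_t)$.

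The matrix determinant lemma gives $\Lambda=\sum_t\log(1+\alpha\chi_t^2)\le\alpha\sum_t\chi_t^2$. Therefore
$$\frac g8\le\mathbb E\Lambda\le\alpha\sqrt{2/g}\sum_t\mathbb E\chi_t+2\alpha\sum_t\mathbb ED(\pi_t).$$
The last term is $o(1)$ by (10), since $\alpha=O(1/T)$. Hence $\sum_t\mathbb E\chi_t\ge cg^{3/2}/\alpha$. Lemma C.4 now gives
$$\mathcal R\ge c\,n^{3/2}K/\delta=c\,n^{3/4}K^{1/4}\sqrt T.$$

**Case 2: $\mathbb P(\Lambda\le g/4)\ge1/2$.** Fix $t$. Let $a_j$ maximize $\bar\pi_t$ in block $j$, so that $\bar\pi_t(a_j)\ge1/(3g)$. Let $a_j'$ be another action of that block, and put $v_j=\mathbf e_{a_j'}-\mathbf e_{a_j}$. Call $j$ *open* if $\|v_j\|_{V_t^{-1}}\ge1$. All of this is determined by the history.

The vectors $v_j/\sqrt2$ are orthonormal and $I-V_t^{-1}\succeq0$. Hence
$$\sum_j\big(1-\tfrac12\|v_j\|_{V_t^{-1}}^2\big)\le\mathrm{tr}(I-V_t^{-1})\le\log\det V_t\le\Lambda.$$
Each summand is nonnegative, and it exceeds $1/2$ if $j$ is not open. So at least $g/2$ blocks are open when $\Lambda\le g/4$. This gives $\sum_j\mathbb P(j\text{ is open})\ge g/4$.

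Let $E_j=\mathcal G\cap\{|X_a|\le3\delta/\sqrt K\text{ for all }a\in\mathcal A_j\}$. Before conditioning on the cube, each $X_a$ is a centered Gaussian of variance at most $\delta^2/K$. Blocks have at most three actions, so $\mathbb P(E_j^c)\le0.01$ for large $T$.

For an open $j$, apply Lemma C.3 with $v=v_j$, $w=\sigma/K$ and $\varrho=9$. The shift $H$ raises $X_{a_j'}-X_{a_j}$ by at least $9\sqrt{2/3}\,\delta/\sqrt K>7\delta/\sqrt K$. On $E_j+H$ this difference is therefore at least $\delta/\sqrt K$. Also,
$$Q_t(E_j+H)\ge e^{-81}Q_t(E_j)^2\ge e^{-81}\big(1-2Q_t(E_j^c)\big).$$
Taking expectations,
$$\mathbb E\psi(\pi_t)\ge\frac{e^{-81}\delta}{3g\sqrt K}\sum_j\big(\mathbb P(j\text{ is open})-0.02\big)\ge\frac{c\,\delta}{\sqrt K}.$$
By (10), $\mathcal R\ge cT\delta/\sqrt K=c\,n^{3/4}K^{1/4}\sqrt T$ for large $T$. ∎

### C.5 Proof of Proposition 6.4

Let $u(a,b)=\mathbb 1\{b=2\}$ and $\delta=\frac\gamma{2\eta}\sqrt{n/T}$. The assumption on $T$ gives $\delta\le1/2$ and $\eta\delta\le1/2$.

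In game $0$, let $r\equiv1/2$. Choose an action $a$ with $\mathbb E_0\sum_t\pi_t(a)\le T/n$. In game $1$, add $\delta\sigma$ to row $a$ of $r$. This raises $J^*$ by $\Delta=\frac12\tanh(\eta\delta)\ge0.46\,\eta\delta$.

For any $(\pi,y)$, the response logits in the two games differ by $(\eta\delta/\gamma)\pi(a)\sigma$. This has two consequences. First, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac12(\eta\delta/\gamma)^2T/n=1/8$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$. Second, the leader's expected rewards in the two games differ by at most $\eta\delta\pi(a)/2$.

Let $\mathrm{SubOpt}_0$ denote suboptimality in game $0$, and set
$$Y=\min\Big\{\Delta T,\ \sum_t\Big(|\mathrm{SubOpt}_0(\pi_t,y_t)|+\tfrac12\eta\delta\,\pi_t(a)\Big)\Big\}.$$
The absolute regret in game $1$ is at least $\Delta T-Y$. Since $Y\in[0,\Delta T]$ and $n\ge2$,
$$\mathbb E_1Y\le\mathbb E_0Y+\Delta T/4\le\mathbb E_0\mathrm{Reg}^{\rm abs}+\eta\delta T/4+\Delta T/4.$$
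Hence
$$\mathbb E_0\mathrm{Reg}^{\rm abs}+\mathbb E_1\mathrm{Reg}^{\rm abs}\ge\tfrac34\Delta T-\tfrac14\eta\delta T\ge0.047\,\gamma\sqrt{nT}.$$
Since $d=2n$, the larger of the two terms is at least $\gamma\sqrt{dT}/75$. ∎
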